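\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{algorithm}[theorem]{Algorithm}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[The cost of perturbation resilience for randomized methods]
{The cost of perturbation resilience for randomized methods in monotone variational inequalities}
\author{Claude}
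\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider variational inequalities with a monotone $1$-Lipschitz mapping on the unit ball of an infinite-dimensional Hilbert space. A method must reach expected gap $\eps$, and errors of size $\delta$ in the values of the mapping must move the law of its output by at most $\kappa\delta$ in the Wasserstein distance. The errors may depend on past queries. Put $\Lambda=\min\{1/\eps,\ln(1/\delta)\}$. We prove that if $\kappa\ge1/\eps$ and $\Lambda$ exceeds a constant multiple of $\ln\kappa$, then every randomized method needs an expected number of evaluations of order at least $\Lambda/(\eps\ln^2\kappa\,\ln\Lambda)$. Deterministic algorithms of projection and contraction type achieve $\kappa=O(1/\eps)$ with $O(\Lambda/\eps)$ evaluations. For polynomial $\kappa$, this determines the randomized complexity up to a factor $O(\ln^3(1/\eps))$. An assumption on the dimension is necessary: in $\R^N$, Gaussian outer perturbations give $\kappa=O(\sqrt N\eps^{-3/2})$ with $O(1/\eps)$ evaluations, for every $\delta$.
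\end{abstract}

\maketitle

\section{Introduction}

Let $C$ be a closed convex subset of a real separable Hilbert space $\cH$ and let $F:\cH\to\cH$. The variational inequality (VI) problem asks for $x^*\in C$ with
\begin{equation}\label{vip}
\langle F(x^*),x-x^*\rangle\ge0\quad\forall x\in C.
\end{equation}
We measure the quality of a point $y\in C$ by $\gap_F(y)=\sup_{x\in C}\langle F(x),y-x\rangle$, and use the following normalization.

\begin{condition}\label{cond}
The set $C$ is the closed unit ball. The mapping $F$ is monotone and $1$-Lipschitz on $\cH$, and $\|F(0)\|\le1$.
\end{condition}

Among the standard tools for \eqref{vip} are the extragradient method \cite{Kor} and the projection and contraction algorithms (PC-algorithms) of He \cite{He} and Sun \cite{Sun}. The first PC-algorithm reads
\begin{equation}\label{pc}
\begin{aligned}
y^k&=P_C(x^k-\beta F(x^k)),\\
d^k&=x^k-y^k-\beta(F(x^k)-F(y^k)),\\
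x^{k+1}&=x^k-\gamma\varrho_kd^k,
\end{aligned}
\end{equation}
with $\beta\in(0,1)$, $\gamma\in(0,2)$ and $\varrho_k=\langle x^k-y^k,d^k\rangle/\|d^k\|^2$. A weighted average of the $y^k$ has gap at most $\eps$ after $O(1/\eps)$ steps \cite{CGH}. This order is optimal for first-order methods; see \cite{OX}.

Dong, Gibali, Jiang and Ke \cite{DGJK} showed that the convergence and the rate of the PC-algorithms survive summable perturbations. This is bounded perturbation resilience, the property on which superiorization rests \cite{BDHK}. It says that a perturbed run still produces a good point. It does not say that this point is close to the one produced by the unperturbed run.

The latter, quantitative, property is called reproducibility by Ahn et al.\ \cite{Ahn}. For smooth convex minimization they showed that errors of size $\delta$ in the gradients can force a deviation of order $\delta/\eps$. Zhang, Yang, Karbasi and He \cite{ZYKH} attained this deviation for convex-concave problems in two ways. Small steps need $O(\eps^{-2})$ evaluations. Solving a regularized problem to a precision that depends on $\delta$ needs $O(\eps^{-1})$ evaluations times a logarithmic factor. Related stability estimates are due to Boob and Guzm\'an \cite{BG}. Exponential instability has been proved for a particular fast algorithm, Nesterov's method \cite{AK,YM}. These works do not decide whether some method avoids the logarithmic factor.

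Randomization is a natural candidate. A method may add noise, choose its steps at random, or run an expensive stabilizing step only occasionally. In a fixed dimension the first device already removes all dependence on $\delta$ (Theorem \ref{th:upper}(iii)). Our main result is that in Hilbert space randomization gains very little.

We call a method \emph{$(\eps,\delta,\kappa)$-resilient} if its expected gap is at most $\eps$, and errors of size $\delta$ change the expected value of any $1$-Lipschitz function of its output by at most $\kappa\delta$. Its \emph{cost} is the worst-case expected number of evaluations of $F$. Definition \ref{def} gives the details. Throughout,
\[
\Lambda=\min\{1/\eps,\ \ln(1/\delta)\}.
\]

\begin{theorem}\label{th:main}
There is an absolute constant $c>0$ with the following property. Let $\cH$ be infinite-dimensional, let $\kappa\ge1/\eps\ge2$, and suppose that $\ln\kappa\le c\Lambda$. Then every randomized $(\eps,\delta,\kappa)$-resilient method for the problems of Condition \ref{cond} has cost at least
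\[
\frac{c\,\Lambda}{\eps\,\ln^2\kappa\,\ln\Lambda}.
\]
\end{theorem}

The method need not be continuous, and its queries need not be bounded or lie in the span of earlier answers. The hard mapping is drawn from a distribution that does not depend on the method.

The two deterministic devices of \cite{ZYKH} give cost $O(\Lambda/\eps)$ with $\kappa=O(1/\eps)$. Thus, for $\kappa=\eps^{-r}$ with fixed $r\ge2$, for small $\eps$ and for $\delta\le\eps^{r/c}$, the optimal randomized cost is
\[
\min\{\eps^{-2},\ \eps^{-1}\ln(1/\delta)\}
\]
up to a factor $O(\ln^3(1/\eps))$ that does not depend on $\delta$.

The proof uses several known tools: chain-like hard problems \cite{NY}, flat thresholds combined with random rotations \cite{WS}, and hashing by a Gaussian functional and a shifted grid \cite{DIIM}. The new ingredient is a single monotone mapping which attaches to each of its values a faint encoded copy of the progress made, at many scales at once. Short computations cannot cancel this copy, and an error of size $\delta$ makes a magnified version of it appear in the output.

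Section \ref{sec:prelim} contains the definitions and two lemmas on monotone mappings. Section \ref{sec:upper} derives the upper bounds from a PC-algorithm with outer perturbations. The hard mapping is built in Section \ref{sec:constr}, and Theorem \ref{th:main} is proved in Section \ref{sec:lower}.

\section{Preliminaries}\label{sec:prelim}

In any Hilbert space, $\Pi_\rho$ denotes the metric projection onto the closed ball of radius $\rho\ge0$ about the origin. Both $\Pi_\rho$ and $I-\Pi_\rho$ are monotone and nonexpansive, and $\|\Pi_\rho x-\Pi_{\rho'}x\|\le|\rho-\rho'|$. Constants in $O(\cdot)$ are absolute from now on.

\begin{definition}\label{def}
A \emph{method} draws a random seed. At step $k=0,1,\dots$ it either stops and outputs a point $\hat x\in C$, or it queries a point $x^k\in\cH$ and receives the answer $F(x^k)+e^k$. The decision and the point are measurable functions of the seed and of the earlier answers.

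A \emph{$\delta$-perturbation} is a sequence of Borel rules $e^k=e^k(x^0,\dots,x^k)$ with $\|e^k\|\le\delta$. We write $\E_{F,e}$ for the expectation over the seed in the resulting run. The \emph{cost} is the supremum of the expected number of queries, over all $F$ satisfying Condition \ref{cond} and all $\delta$-perturbations $e$. A method of finite cost is \emph{$(\eps,\delta,\kappa)$-resilient} if
\[
\E_{F,0}\,\gap_F(\hat x)\le\eps
\qquad\text{and}\qquad
|\E_{F,e}\,\phi(\hat x)-\E_{F,0}\,\phi(\hat x)|\le\kappa\delta
\]
for all such $F$ and $e$ and all $1$-Lipschitz functions $\phi:\cH\to\R$.
\end{definition}

The second requirement only compares the laws of the two outputs. It holds, in particular, if the two outputs obtained with the same seed are at expected distance at most $\kappa\delta$.

\begin{lemma}\label{lem:trunc}
Let $G$ be monotone and $L$-Lipschitz on a Hilbert space, and let $\rho>0$. Then $G\circ\Pi_{2\rho}+2L(I-\Pi_\rho)$ is monotone and $3L$-Lipschitz, and it agrees with $G$ on the ball of radius $\rho$.
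\end{lemma}

\begin{proof}
Only monotonicity needs an argument. By subdividing segments, it suffices to check it on segments contained in $\{\|x\|\le2\rho\}$ or in $\{\|x\|\ge2\rho\}$. On the first set both summands are monotone. On the second, the derivative of $x-\rho x/\|x\|$ is at least $\frac12I$. So the second summand is $L$-strongly monotone along the segment, while the first is $L$-Lipschitz.
\end{proof}

We call a pair of vectors $(\xi,\eta)$ \emph{admissible} if $\langle\xi,\eta\rangle\ge0$ and $\|\eta\|\le7\|\xi\|$.

\begin{lemma}\label{lem:phi}
For every Hilbert space $\cX$ there is an $O(1)$-Lipschitz mapping $\Phi:\cX^3\to\cX$ such that
\begin{itemize}
\item $\zeta\mapsto\Phi(\xi,\eta,\zeta)$ is monotone and vanishes at $\zeta=0$;
\item $\Phi(\xi,\eta,\xi)=\eta$ whenever $(\xi,\eta)$ is admissible.
\end{itemize}
In particular, $\|\Phi(\xi,\eta,\xi)-\eta\|=O(\|\eta\|)$ for all $\xi$ and $\eta$.
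\end{lemma}

\begin{proof}
Let $\rho=\|\xi\|$. If $\rho=0$, put $B=0$. Otherwise put $v=\xi/\rho$, $w=\Pi_{7\rho}(\eta)/\rho$ and
\[
Bh=\langle v,h\rangle w-\langle w,h\rangle v+\max\{\langle v,w\rangle,0\}\,h.
\]
Then $B$ is monotone and $\|B\|\le21$. Define
\[
\Phi(\xi,\eta,\zeta)=B\,\Pi_{2\rho}\zeta+42(\zeta-\Pi_\rho\zeta).
\]
The first property follows from Lemma \ref{lem:trunc}. For an admissible pair we have $B\xi=\eta$, which is the second property.

For two triples with $0<\rho\le\rho'$, the differences $v-v'$, $w-w'$ and $B-B'$ have norm $O((\|\xi-\xi'\|+\|\eta-\eta'\|)/\rho')$. Lipschitz continuity now follows, also when $\rho=0$, from
\[
\|B\Pi_{2\rho}\zeta-B'\Pi_{2\rho'}\zeta'\|
\le2\rho\|B-B'\|+21\|\Pi_{2\rho}\zeta-\Pi_{2\rho'}\zeta'\|.
\]
The last assertion holds because $(\xi,0)$ is admissible.
\end{proof}

\section{Resilience of a PC-algorithm with outer perturbations}\label{sec:upper}

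We take $\gamma\varrho_k=1$ in \eqref{pc} and add a final projection. Without perturbations this is Tseng's method \cite{Tseng}.

\begin{algorithm}\label{alg}
Start from $x^0=0$. Given $x^k$, compute
\[
\begin{aligned}
g_1^k&=F(x^k)+e_1^k,& y^k&=P_C(x^k-\beta g_1^k),\\
g_2^k&=F(y^k)+e_2^k,& d^k&=x^k-y^k-\beta(g_1^k-g_2^k),
\end{aligned}
\]
and set $x^{k+1}=P_C(x^k-d^k)$.
\end{algorithm}

Parts (i) and (ii) below adapt the two devices of \cite{ZYKH}, and part (iii) applies the Gaussian mechanism of differential privacy \cite{DR,BG}. We include the short proofs so that the upper and lower bounds refer to the same model.

\begin{theorem}\label{th:upper}
Let $0<\eps\le1/2$ and $\delta>0$. There are $(\eps,\delta,\kappa)$-resilient methods of the following kinds:
\begin{itemize}
\item[(i)] deterministic, with cost $O(\eps^{-2})$ and $\kappa=O(1/\eps)$;
\item[(ii)] deterministic, with cost $O(\eps^{-1}\ln(1/\delta))$ and $\kappa=O(1/\eps)$, if $\delta\le\eps/4$;
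\item[(iii)] randomized, with cost $O(1/\eps)$ and $\kappa=O(\sqrt N\eps^{-3/2})$, if $\cH=\R^N$.
\end{itemize}
\end{theorem}

\begin{proof}
We use the identity
\begin{equation}\label{ident}
\|x^k-d^k-x\|^2=\|x^k-x\|^2-\|x^k-y^k\|^2+\beta^2\|g_1^k-g_2^k\|^2-2\langle d^k,y^k-x\rangle
\end{equation}
and the fact that $d^k-\beta g_2^k$ lies in the normal cone of $C$ at $y^k$. If $\beta F$ is $\frac12$-Lipschitz, they give, for $x\in C$,
\begin{equation}\label{basic}
\begin{aligned}
\|x^{k+1}-x\|^2\le{}&\|x^k-x\|^2-\tfrac12\|x^k-y^k\|^2+2\beta^2\|e_1^k-e_2^k\|^2\\
&-2\beta\langle F(y^k)+e_2^k,y^k-x\rangle.
\end{aligned}
\end{equation}
By monotonicity and summation, $\bar y=\frac1t\sum_{k<t}y^k$ satisfies
\begin{equation}\label{ergodic}
\gap_F(\bar y)\le\frac1{2\beta t}+\frac1t\sum_{k<t}\big(\beta\|e_1^k-e_2^k\|^2+2\|e_2^k\|\big).
\end{equation}

(i) Take $\beta=\eps$ and $t=\lceil\eps^{-2}\rceil$, and output $\bar y$. The gap bound follows from \eqref{ergodic}. Let $\Delta$ denote the difference between the perturbed and the exact run. Then
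\[
\|\Delta y^k\|\le2\|\Delta x^k\|+\beta\delta,\qquad
\|\Delta g_1^k-\Delta g_2^k\|\le3\|\Delta x^k\|+3\delta,
\]
and monotonicity gives $\langle\Delta d^k,\Delta y^k\rangle\ge-\beta\delta\|\Delta y^k\|$. Applying \eqref{ident} to the differences, with $x=0$, we get
\[
\|\Delta x^{k+1}\|^2\le(1+20\beta^2)\|\Delta x^k\|^2+7\delta^2 .
\]
Hence $\|\Delta\bar y\|=O(\delta/\eps)$.

(ii) Apply the algorithm to $F+\eps I$ with $\beta=1/4$, and output $x^t$ for $t=\lceil16\eps^{-1}\ln(1/\delta)\rceil$. Let $x_\eps$ solve the VI for $F+\eps I$. For $x=x_\eps$, the last inner product in \eqref{basic} is at least $\frac\eps2\|y^k-x_\eps\|^2-\delta^2/(2\eps)$. Therefore
\[
\|x^{k+1}-x_\eps\|^2\le(1-\eps/8)\|x^k-x_\eps\|^2+\delta^2/\eps,
\]
where the last term is absent in the exact run. So $\|x^t-x_\eps\|$ is at most $3\delta/\eps$ in a perturbed run and at most $\delta$ in the exact one. Finally, $\gap_F$ is $2$-Lipschitz and $\gap_F(x_\eps)\le\eps\sup_{x\in C}\langle x_\eps,x-x_\eps\rangle\le\eps/4$.

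(iii) Take $\beta=1/2$, $t=\lceil2/\eps\rceil$ and $\nu=\eps/8$. Add an independent centered Gaussian vector of covariance $\nu^2I/N$ to every answer, and output $\bar y$. By \eqref{ergodic}, the expected gap is at most $\eps/2+\nu^2+2\nu\le\eps$. Given the earlier noisy answers, a $\delta$-perturbation shifts the mean of the next one by at most $\delta$. By the chain rule, the relative entropy between the laws of the two sequences of noisy answers is at most $tN\delta^2/\nu^2$. Since $C$ has diameter $2$, Pinsker's inequality gives $\kappa\le\sqrt{2tN}/\nu$.
\end{proof}

\section{Construction of the hard mapping}\label{sec:constr}

Let $\eps,\delta,\kappa$ be as in Theorem \ref{th:main}. We choose three absolute constants in this order: $c_0\in(0,1)$ small, $c_1$ large, and the constant $c$ of the theorem small. Put
\[
p=2\lceil c_1\log_2\kappa\rceil,\qquad K=2^{p/2},\qquad\vartheta=2^{-p}=K^{-2},
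\]
\[
w=\lfloor c_0/(\eps p)\rfloor,\qquad n=pw,\qquad\mu=1/n,\qquad s=4/w,
\]
\begin{equation}\label{At}
A=\min\Big\{\Big\lfloor\frac1s\Big\rfloor,\Big\lfloor\frac{\log_K(1/\delta)}6\Big\rfloor-1\Big\},
\qquad
t=\Big\lfloor\frac{A}{10^4s(1+\ln A)}\Big\rfloor.
\end{equation}
For small $c$, the assumption $\ln\kappa\le c\Lambda$ gives $s\le10^{-4}$ and $A\ge1$, and hence $t\ge1$. Moreover
\[
\eps/c_0\le\mu\le s/8,\qquad A\le1/s\le1/\mu\le\kappa,\qquad t\le\kappa^2.
\]
We write $X\lesssim Y$ if $X\le\kappa^{O(1)}Y$, with an exponent independent of $c_1$. Since $K\ge\kappa^{c_1}$, a quantity that is $\lesssim K^{-1/2}$ is smaller than any prescribed power of $1/\kappa$ once $c_1$ is large. We use this finitely many times.

The mapping will act on pairs $(u,z)$. We call $u$ the signal and $z$ the record.

\subsection{The signal}

On $\R^{2n}$, with coordinates $0,\dots,2n-1$, let $(Su)_i=u_i-u_{i-1}$, where $u_{-1}=0$. Then $S$ is monotone and $\|S\|\le2$. Put
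\[
F_0(u)=Su+\mu u-b,\qquad b=(\tfrac12\sqrt\mu,0,\dots,0).
\]
The zero of $F_0$ is given by $u_i^*=\frac12\sqrt\mu(1+\mu)^{-i-1}$. It satisfies $\|u^*\|\le1$ and $u_i^*\ge\sqrt\mu/15$ for all $i$. We denote the Euclidean norm of $\R^p$ by $|\cdot|$.

\begin{lemma}\label{lem:Q}
There is a linear map $Q:\R^{2n}\to\R^p$ with $\|Q\|\le2$ and $Qb=0$ such that
\begin{itemize}
\item[(a)] $|QSu|\le s|Qu|+s\vartheta\|u\|$ for all $u$;
\item[(b)] $|Qu|\ge\sqrt\mu/30$ whenever $\|u-u^*\|\le1/30$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\ell\in\R^{2n}$ be the probability vector of $p+Z_0+\dots+Z_p$. Here the $Z_m$ are independent, $Z_0$ is uniform on $\{0,\dots,n-1\}$, and the others are uniform on $\{0,\dots,w-1\}$. Then $\|\ell\|\le\sqrt\mu$.

For $m\le p$, the vector $(S^*)^m\ell$ is an $m$-th difference of $\ell$ and is supported in $[p-m,2n-1]$. Taking one difference on each of $m$ factors of width $w$ in the convolution shows that its $\ell^1$-norm is at most $(2/w)^m=(s/2)^m$. Define
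\[
(Qu)_m=s^{-m}\langle\ell,S^mu\rangle,\qquad0\le m<p.
\]
Then $|(Qu)_m|\le2^{-m}\|u\|$ and $Qb=0$. We have $(QSu)_m=s(Qu)_{m+1}$ for $m<p-1$, and $|(QSu)_{p-1}|\le s2^{-p}\|u\|$. This gives (a). For (b), use $(Qu)_0\ge\sqrt\mu/15-\sqrt\mu\|u-u^*\|$.
\end{proof}

Set $q(u)=Q\Pi_2u$ and $h(u)=Q(S+(\mu-s)I)\Pi_2u$. These maps are $O(1)$-Lipschitz, with $|q|\le4$ and $|h|\le12$. For $\|u\|\le2$,
\begin{equation}\label{hq}
QF_0(u)=s\,q(u)+h(u),\qquad|h(u)|\le2s|q(u)|+2s\vartheta.
\end{equation}

\subsection{The record}

For $j\ge1$ let $r_j=K^{-6j}$ and $\sigma_j=r_j/K^3$. The intervals $[mr_j,(m+1)r_j)$, $m\in\mathbb Z$, are the \emph{cells of level $j$}. Each cell of level $j+1$ lies in a cell of level $j$. For a cell $J$ of level $j$ and $a\in\R$, put
\[
\theta_J(a)=\min\{1,\ K\dist(a,\R\setminus J)/r_j\}.
\]
At each level at most one of these weights is nonzero.

For $1\le j\le A$, let $\cZ_j$ be the space of square-summable arrays $z_j$ with the following components:
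\begin{itemize}
\item a \emph{chain} $z_{iJ}\in(\R^p)^{t+1}$, with entries numbered $0,\dots,t$, and a \emph{sink} $z'_{iJ}\in\R^p$, for each $i\in\{1,\dots,j\}$ and each cell $J$ of level $j$;
\item one \emph{overflow} component $z_j''\in\R^p$.
\end{itemize}
The space $\cZ=\bigoplus_{j\le A}\cZ_j$ carries two Hilbert norms. The \emph{plain} norm $|z|$ is the $\ell^2$-norm of the whole array, and its inner product is written $z\cdot\tilde z$. The \emph{weighted} norm is given by $\|z\|^2=\sum_j\|z_j\|^2$, where
\[
\|z_j\|^2=\sigma_j^2\Big(\sum_{i,J}\big(|z_{iJ}|^2+K^{-2}|z'_{iJ}|^2\big)+|z''_j|^2\Big).
\]
Thus $\|z_j\|\le\sigma_j|z_j|$ and $|z|\le K^{6A+4}\|z\|$.

Let $\bar z_j=(1-\lambda_j)z_j$, with $\lambda_j\in[0,1)$, be the projection of $z_j$ onto the ball of radius $K\sigma_j$ in the weighted norm; $\lambda_j=0$ inside that ball. The chains of $\bar z_j$ together have plain norm at most $K$, and
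\begin{equation}\label{sat}
\lambda_j>0\quad\Longrightarrow\quad|z_j|>K.
\end{equation}
For a chain $v$, define $Dv$ by
\[
(Dv)_0=v_0,\qquad(Dv)_l=v_l-(v_{l-1}-\Pi_\vartheta v_{l-1}),\quad1\le l\le t.
\]
The map $I-D$ is nonexpansive and vanishes at $0$. We also have
\begin{equation}\label{D}
Dv\cdot v\ge|v|^2-\sum_{l\ge1}|v_{l-1}||v_l|\ge\tfrac12|v_0|^2,
\qquad
\sum_l(Dv)_l=v_t+\sum_{l<t}\Pi_\vartheta v_l.
\end{equation}
Let $\chi$ equal $1$ on $[0,\vartheta]$, equal $0$ on $[2\vartheta,\infty)$, and be affine in between. For $i\le j$ put
\[
\alpha_{ij}=\sum_{J\text{ of level }j}\theta_J(a)\,|(\bar z_{iJ})_0|,
\qquad
\chi_{ij}=\chi\Big(\max_{i\le j'<j}\alpha_{ij'}\Big),
\]
with $\chi_{jj}=1$. Finally, define $G(a,u,z)\in\cZ$ by $G_j=\lambda_jz_j+W_j$, where $W_j$ has the components
\begin{equation}\label{W}
\begin{aligned}
W_{iJ}&=\theta_J(a)\big(D\bar z_{iJ}+\chi_{ij}\,(h(u),0,\dots,0)\big),\\
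W'_{iJ}&=-\theta_J(a)\sum_l(D\bar z_{iJ})_l,\\
W''_j&=-\lambda_j\,q(u).
\end{aligned}
\end{equation}

These terms have the following roles. A query with address $a$ writes the \emph{source} $h(u)$ into the chains of the cells that contain $a$. The sinks and the overflow make this information exactly recoverable. A source can have a substantial negative inner product with $z$ only if $z$ already contains the entry being written. The factors $\chi_{ij}$ then switch off all finer sources with the same index $i$. So a query may write about $A^2$ copies of $h(u)$, while at most $A$ of them have such an inner product.

\begin{lemma}\label{lem:G}
In the weighted norm, $G(a,u,z)=G^0(a,z)+G^1(a,u,z)$, where $G^0(a,\cdot)$ is monotone and $2$-Lipschitz. The Lipschitz constants of $G^0(\cdot,z)$ and of $G^1$ are $\lesssim1/K$.
\end{lemma}

\begin{proof}
Let $G^0$ consist of the terms $\lambda_jz_j$ and $\theta_JD\bar z_{iJ}$. Then $G^0_j=z_j-T_j(\bar z_j)$, where $T_j$ acts as $(1-\theta_J)I+\theta_J(I-D)$ on each chain and as the identity elsewhere. The map $z_j\mapsto T_j(\bar z_j)$ is nonexpansive, which proves the first claim. Each $\theta_J$ is $K/r_j$-Lipschitz, so the Lipschitz constant of $G^0_j$ in $a$ is $O(\sigma_jK^2/r_j)=O(1/K)$.

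The remaining terms are of three kinds. The sinks are obtained from the terms $\theta_JD\bar z_{iJ}$ by a linear map of weighted norm $\sqrt{t+1}/K$. The function $\lambda_j$ is $1/(K\sigma_j)$-Lipschitz, so the overflow term is $O(1/K)$-Lipschitz. Each $\alpha_{ij'}$ is $O(1/\sigma_{j'})$-Lipschitz in $(a,z)$. Hence the source term with indices $i,j$ has Lipschitz constant
\[
O\Big(\frac{\sigma_jK}{r_j}+\sigma_j+\frac{\sigma_j}{\vartheta\sigma_{j-1}}\Big)=O(K^{-2}),
\]
where the last summand is absent for $j=1$. There are at most $A^2$ such terms.
\end{proof}

The method could learn any single rule for the address, so we use all Gaussian rules simultaneously. Let $\Omega=\R^{\mathbb N}\times[0,1]$ carry independent standard Gaussian coordinates $\gamma_1,\gamma_2,\dots$ and an independent uniform coordinate $U$. Put
\[
\cK=\R^{2n}\oplus L^2(\Omega;(\cZ,\|\cdot\|)),\qquad\cX=L^2(\Omega;(\cZ,|\cdot|)).
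\]
We keep the notation $|z|$ and $z\cdot\tilde z$ in $\cX$. Fix an orthonormal basis $(\psi_m)$ of the separable space $\cK$, and set
\[
a_x=U+\sum_m\langle x,\psi_m\rangle\gamma_m\in L^2(\Omega),\qquad x\in\cK.
\]
Then $a_x-a_{x'}$ is a centered Gaussian variable with standard deviation $\|x-x'\|$. For $x=(u,z)\in\cK$ define
\begin{equation}\label{F}
F(x)=\Big(F_0(u),\ \omega\mapsto s\,z(\omega)+G(a_x(\omega),u,z(\omega))\Big).
\end{equation}
This is one deterministic mapping of $\cK$; the variable $\omega$ only indexes its coordinates. By Lemma \ref{lem:G}, $F(x)-F(x')$ differs by a vector of norm $\lesssim\|x-x'\|/K$ from
\[
\big(F_0(u)-F_0(u'),\ s(z-z')+G^0(a_x,z)-G^0(a_x,z')\big),
\]
where $x'=(u',z')$. Therefore $F$ is $4$-Lipschitz and $\mu/2$-strongly monotone. Also $F(0)=(-b,0)$, and
\begin{equation}\label{nearzero}
\|F(u^*,0)\|\le12A\sigma_1\le\eps.
\end{equation}

\subsection{Estimates along span sequences}

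We call $x^0,\dots,x^t\in\cK$ a \emph{span sequence} if
\[
\|x^k\|\le2,\qquad x^k\in V_k:=\operatorname{span}\{F(x^0),\dots,F(x^{k-1})\},\qquad0\le k\le t.
\]
A shorter sequence with this property can be completed by zeros. We write $x^k=(u^k,z^k)$. The next lemma shows that the record cannot be cancelled without cancelling the signal.

\begin{lemma}\label{lem:record}
Every span sequence satisfies $|z^k|^2\ge800\,sA\,|Qu^k|^2$ for $0\le k\le t$. Moreover, entry $t$ of every chain of $z^k$ vanishes almost everywhere.
\end{lemma}

\begin{proof}
For $k<t$, let $a^k=a_{x^k}$ and let $f^k$ be the second component of $F(x^k)$. After discarding a null set, the finitely many linear relations that express $z^k$ through $f^0,\dots,f^{k-1}$ hold at every $\omega$.

\emph{Step 1: how chains grow.} Fix $\omega$ and a chain with indices $i,J$, where $J$ has level $j$. Let $k_l$ be the first $k<t$, if there is one, for which entry $l$ of this chain is nonzero in $f^k$. Entry $l$ of $z^k$ vanishes for $k\le k_l$. By \eqref{W} it follows that $a^{k_l}\in J$. It also follows, for $l\ge1$, that entry $l-1$ of $z^{k_l}$ has norm greater than $\vartheta$. In particular $k_{l-1}$ exists and $k_{l-1}<k_l$. So $k_l\ge l$, and entry $t$ is never nonzero. For $l'<l$, entry $l-1$ of $z^{k_{l'}}$ is zero, and therefore
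\begin{equation}\label{sep}
\|z^{k_l}(\omega)-z^{k_{l'}}(\omega)\|>\vartheta\sigma_j=Kr_{j+1}.
\end{equation}

\emph{Step 2: good addresses.} Call $\omega$ \emph{good} if, for all $k,k'<t$,
\begin{itemize}
\item $\theta_J(a^k(\omega))=1$ for each cell $J$ of level at most $A$ that contains $a^k(\omega)$;
\item $\|z^k(\omega)-z^{k'}(\omega)\|\le K|a^k(\omega)-a^{k'}(\omega)|$.
\end{itemize}
The fractional part of $a^k/r_j$ is uniform, so the first condition fails with probability at most $2At/K$. Suppose that $\rho=\|x^k-x^{k'}\|>0$. Then $\|z^k(\omega)-z^{k'}(\omega)\|>\sqrt K\rho$ with probability at most $1/K$, and $|a^k-a^{k'}|<\rho/\sqrt K$ with probability at most $1/\sqrt K$. If $\rho=0$, the second condition holds almost surely. Hence $\omega$ is good with probability at least $1/2$. We fix a good $\omega$ and omit it from the notation until the end of the proof.

The cells of levels $1,\dots,A+1$ that contain some $a^k$ form a forest under inclusion. We call them \emph{nodes}. Let $N_j\le t$ be the number of nodes of level $j$. For a node $J$ of level $j\le A$, let $\deg J$ be the number of its children.

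By \eqref{sep}, the addresses $a^{k_l}$ lie in different children of $J$. Thus only the entries $l<\deg J$ of a chain belonging to $J$ can be nonzero in any $f^k$ or $z^k$. If $\deg J=1$ and $a^k\in J$, it follows that $\alpha_{ij}\le\vartheta$ at $x^k$ for all $i$, since otherwise entry $1$ would be nonzero in $f^k$.

Set $m(J)=1$ if $J$ has level $1$ or its parent has at least two children. Otherwise let $m(J)$ be one more than the value at the parent. By the preceding paragraph, for $J$ of level $j\le A$,
\begin{equation}\label{on}
a^k\in J,\quad j-m(J)<i\le j\quad\Longrightarrow\quad\chi_{ij}=1\text{ at }x^k.
\end{equation}

\emph{Step 3: each level determines the signal.} Define $Y_j:\cZ_j\to\R^p$ by
\[
Y_jz_j=z_j''+\sum_{J}\frac1{m(J)}\sum_{j-m(J)<i\le j}\Big(z'_{iJ}+\sum_{l<\deg J}(z_{iJ})_l\Big),
\]
where $J$ runs over the nodes of level $j$. We claim that $Y_jz_j^k=Qu^k$ for $0\le k\le t$. This holds for $x^0=0$. Suppose that it holds up to some $k<t$. At $x^k$ the entries $l\ge\deg J$ of $W_{iJ}$ vanish, because they vanish in $f^k$ and in $z^k$. So \eqref{W} and \eqref{on} give $Y_jW_j=h(u^k)-\lambda_jq(u^k)$. By \eqref{hq},
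\[
Y_jf_j^k=(s+\lambda_j)q(u^k)+h(u^k)-\lambda_jq(u^k)=QF_0(u^k).
\]
The same identity holds for the earlier indices. The claim for $x^{k+1}\in V_{k+1}$ follows by linearity.

\emph{Step 4: the norms of the decoders.} With respect to the plain norm,
\[
\|Y_j\|^2=1+\sum_J\frac{\deg J+1}{m(J)}\le1+\sum_J\Big(\frac2{m(J)}+\deg J-1\Big).
\]
Over all levels $j\le A$, the numbers $\deg J-1$ add up to $N_{A+1}-N_1\le t$. The number of nodes with $m(J)=1$ is at most $N_1+2(N_{A+1}-N_1)\le2t$. Each of them starts a single path along which $m=1,2,\dots$, and these paths cover all nodes. By \eqref{At},
\[
\sum_{j\le A}\|Y_j\|^2\le A+5t(1+\ln A)\le\frac A{1600\,s}.
\]
Step 3 and the Cauchy--Schwarz inequality now yield
\[
|z^k(\omega)|^2\ge|Qu^k|^2\sum_{j\le A}\|Y_j\|^{-2}\ge1600\,sA\,|Qu^k|^2.
\]
It remains to integrate over the good $\omega$.
\end{proof}

The mapping $F$ need not be monotone in the plain norm. Along span sequences it retains the following weaker property.

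\begin{lemma}\label{lem:adm}
Consider a span sequence and an index $k<t$. Let $\eta^k\in\cX$ be the second component of $F(x^k)-\mu x^k$. Then either $(z^k,\eta^k)$ is admissible in $\cX$, or $|\eta^k|\le7K^{-3/2}$.
\end{lemma}

\begin{proof}
We drop the index $k$ and first estimate $G$ at almost every $\omega$, good or not. At most $A^2$ chains have $\theta_J\ne0$. By \eqref{D} and the last assertion of Lemma \ref{lem:record}, the sinks of $W$ have total plain norm at most $At\vartheta$. By \eqref{sat}, $|W_j''|\le4|z_j|/K$. Hence
\begin{equation}\label{Gnorm}
|G|\le4|z|+A|h|+At\vartheta.
\end{equation}

Next we bound $G\cdot z$ from below. The terms $\lambda_jz_j$ contribute nonnegatively. The sinks of $W$ contribute at least
\[
-At\vartheta|z|\ge-\tfrac s4|z|^2-A^2t^2\vartheta^2/s.
\]
At a level with $\lambda_j>0$, the terms $D\bar z_{iJ}$ contribute nonnegatively by \eqref{D}. The sources and the overflow contribute at least $-(12\sqrt A+4)|z_j|$, which is at least $-\frac s4|z_j|^2$ by \eqref{sat}.

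At a level with $\lambda_j=0$, \eqref{D} shows that the chains with index $i$ contribute at least
\[
-\min\big\{\tfrac12\chi_{ij}^2|h|^2,\ \chi_{ij}\alpha_{ij}|h|\big\}.
\]
For fixed $i$, at most one level has both $\chi_{ij}>0$ and $\alpha_{ij}\ge2\vartheta$. So all these contributions together are at least
\[
-\tfrac12A|h|^2-2A^2\vartheta|h|\ge-A|h|^2-2A^3\vartheta^2.
\]
We conclude that
\begin{equation}\label{Ginner}
G\cdot z\ge-\tfrac s2|z|^2-A|h|^2-\kappa^{O(1)}\vartheta^2.
\end{equation}

Since $h$ does not depend on $\omega$, \eqref{Gnorm} and \eqref{Ginner} also hold in $\cX$. There, \eqref{hq}, Lemma \ref{lem:record} and $As\le1$ give
\[
A|h|^2\le8As^2(|q|^2+\vartheta^2)\le\frac s{100}|z|^2+\vartheta^2.
\]
As $\eta=(s-\mu)z+G$ and $\mu\le s/8$, we obtain
\[
\eta\cdot z\ge\tfrac s4|z|^2-\kappa^{O(1)}K^{-4},\qquad|\eta|\le6|z|+\kappa^{O(1)}K^{-2}.
\]
If $|z|\ge K^{-3/2}$, the pair is admissible. Otherwise $|\eta|\le7K^{-3/2}$.
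\end{proof}

\section{The lower bound for randomized methods}\label{sec:lower}

\subsection{Two nearly invariant subspaces}

Define $M:\cK\to\cX$ by $M(u,z)=K\delta z$. By \eqref{At}, $\|M\|\le K^{6A+5}\delta\le1/K$. With $\Phi$ from Lemma \ref{lem:phi}, define a mapping of $\cK\oplus\cX$ by
\[
\hat F(x,\zeta)=\Big(F(x),\ \mu\zeta+\Phi\big(Mx,\,M(F(x)-\mu x),\,\zeta\big)\Big).
\]
Its second component is $\mu$-strongly monotone in $\zeta$ and $O(1/K)$-Lipschitz in $x$. Hence $\hat F$ is $\mu/4$-strongly monotone. It is $L$-Lipschitz for an absolute constant $L\ge1$ that does not depend on $c_0$ or $c_1$. Consider the linear embeddings
\[
E_0x=(x,0),\qquad E_1x=(x,Mx).
\]

\begin{lemma}\label{lem:two}
For every span sequence the following hold:
\begin{itemize}
\item[(a)] $\|\hat F(E_\iota x^k)-E_\iota F(x^k)\|\le\delta/2$ for $k<t$ and $\iota\in\{0,1\}$;
\item[(b)] $|Mx^k|\ge5\kappa\delta$ whenever $k\le t$ and $\|u^k-u^*\|\le1/30$.
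\end{itemize}
\end{lemma}

\begin{proof}
For $\iota=0$ the difference in (a) is zero. For $\iota=1$ it equals $(0,\Phi(\xi,\eta,\xi)-\eta)$, where $(\xi,\eta)=K\delta(z^k,\eta^k)$. By Lemmas \ref{lem:phi} and \ref{lem:adm}, it is zero or has norm $O(\delta K^{-1/2})$. For (b), Lemmas \ref{lem:Q} and \ref{lem:record} give
\[
|Mx^k|\ge K\delta\sqrt{800\,sA\mu}\,/30\ge K\delta\mu\ge5\kappa\delta.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}

Suppose that an $(\eps,\delta,\kappa)$-resilient method has cost at most $t/20$. We derive a contradiction. This proves the theorem, because $1/s$ is of order $1/(\eps\ln\kappa)$ and $A$ is of order $\Lambda/\ln\kappa$, so that $t$ is at least a constant multiple of $\Lambda/(\eps\ln^2\kappa\,\ln\Lambda)$.

\emph{Step 1: the random instance.} Let $\tau=\delta/(4L)$. For $\iota\in\{0,1\}$ we construct finitely many span sequences, as follows. Given $x^0,\dots,x^{k-1}$, fix a finite $\tau$-net inside the ball of radius $2$ of $E_\iota V_k$, and allow every $x^k$ for which $E_\iota x^k$ belongs to this net. Note that $\|x^k\|\le\|E_\iota x^k\|\le2$.

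Let $\cV\subset\cK\oplus\cX$ be the finite-dimensional space spanned by $v^*=E_0(u^*,0)$ and all vectors $E_\iota F(x^k)$ that arise in this way. For large $N$, fix a subspace $\R^N\subset\cH$, and let $R:\cV\to\R^N$ be a uniformly distributed linear isometry, with adjoint $R^*:\cH\to\cV$. Put
\[
H_R=R\,P_{\cV}\,\hat F\,R^*,\qquad F_R=\frac1{3L}\big(H_R\circ\Pi_2+2L(I-\Pi_1)\big).
\]
By Lemma \ref{lem:trunc}, $F_R$ satisfies Condition \ref{cond}, and $F_R=H_R/(3L)$ on $C$.

\emph{Step 2: two perturbations.} For each $\iota$ we describe an ideal run. Let $X^k$ be the point produced by the method at step $k\le t$, whether it is a query or the output. Project $R^*\Pi_2X^k$ onto $U_k=E_\iota V_k$, and let $E_\iota x^k$ be a nearest point of the net, with ties broken in a fixed order. If $X^k$ is a query and $k<t$, the ideal answer is
\[
\frac1{3L}\big(R\,E_\iota F(x^k)+2L(X^k-\Pi_1X^k)\big).
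\]

The seed, the points $x^0,\dots,x^{k-1}$ and the restriction $R|_{U_k}$ determine $X^k$. They also determine $x^k$, since the projection of $R^*\Pi_2X^k$ onto $U_k$ involves only $R|_{U_k}$. Thus each step reveals $R$ on at most one more direction, which is chosen from what is already known. By induction and rotation invariance, conditionally on these data, $R|_{\cV\ominus U_k}$ is a uniformly distributed isometry into $\R^N\ominus RU_k$. The conditional expectation of $\dist(R^*\Pi_2X^k,U_k)^2$ is therefore at most $4\dim\cV/(N-t)$. If $N$ is large, then with probability at least $0.99$,
\begin{equation}\label{close}
\|R^*\Pi_2X^k-E_\iota x^k\|\le2\tau\quad\text{at every step $k\le t$ that occurs.}
\end{equation}
On this event, Lemma \ref{lem:two}(a) gives
\[
\|H_R(\Pi_2X^k)-R\,E_\iota F(x^k)\|\le2L\tau+\delta/2=\delta,\qquad k<t.
\]

Now let $e_{R,\iota}$ be the following $\delta$-perturbation of $F_R$. It returns the ideal answer if $k<t$ and that answer is within $\delta$ of $F_R(X^k)$. Otherwise it returns the exact answer. For fixed $R$ this is a Borel rule depending only on the queries. On the event \eqref{close}, the perturbed run coincides with the ideal one up to step $t$.

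\emph{Step 3: the output is near $v^*$.} Let $\hat x\in C$, $v=R^*\hat x$ and $m=(v+v^*)/2$. We test the gap at $Rm\in C$. Strong monotonicity and \eqref{nearzero} give
\[
3L\gap_{F_R}(\hat x)\ge\langle\hat F(m),m-v^*\rangle\ge\frac\mu{16}\|v-v^*\|^2-\eps.
\]
So in the exact run, for every $R$,
\[
\E\|R^*\hat x-v^*\|^2\le64L\eps/\mu\le64Lc_0\le10^{-6},
\]
by the choice of $c_0$. We apply resilience to $\phi(x)=\|R^*x-v^*\|$ and use $\kappa\delta\le10^{-3}$. Under $e_{R,1}$ we obtain $\E\|R^*\hat x-v^*\|\le2\cdot10^{-3}$. Hence $\|R^*\hat x-v^*\|\le1/40$ with probability at least $0.92$ in that run.

\emph{Step 4: the two laws are far apart.} Let $\zeta(x)$ be the $\cX$-component of $R^*x$, and consider the $1$-Lipschitz function
\[
\phi_R(x)=\min\{|\zeta(x)|,\ 4\kappa\delta\}.
\]
Probabilities and expectations now include the choice of $R$. By Markov's inequality, in each of the two perturbed runs the method stops at some step $k\le t$ with probability at least $0.95$.

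Under $e_{R,0}$, it follows from \eqref{close} that $|\zeta(\hat x)|\le2\tau$ with probability at least $0.94$. Thus
\[
\E\,\phi_R(\hat x)\le2\tau+0.24\,\kappa\delta\le\kappa\delta.
\]
Under $e_{R,1}$, with probability at least $0.86$ the method stops at a step $k\le t$, \eqref{close} holds, and $\|R^*\hat x-v^*\|\le1/40$. In that case $\|u^k-u^*\|\le1/40+2\tau\le1/30$. Lemma \ref{lem:two}(b) then gives $|\zeta(\hat x)|\ge5\kappa\delta-2\tau\ge4\kappa\delta$. Thus
\[
\E\,\phi_R(\hat x)\ge3.4\,\kappa\delta.
\]
However, for every $R$, resilience places both expectations within $\kappa\delta$ of the expectation in the exact run. Their averages over $R$ can therefore differ by at most $2\kappa\delta$. This is the required contradiction. \qed

\subsection{Methods with the optimal rate}

\begin{corollary}\label{cor}
Let $\cH$ be infinite-dimensional. For every $B\ge1$ there is $c_B>0$ such that the following holds for all sufficiently small $\eps$ and all $\delta\le\exp(-\ln^3(1/\eps))$. No randomized method of cost at most $B/\eps$ is $(\eps,\delta,\kappa)$-resilient with
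\[
\kappa=\exp\big(c_B\sqrt{\Lambda/\ln\Lambda}\,\big).
\]
\end{corollary}

\begin{proof}
Take $c_B^2=c/(2B)$. For small $\eps$ we have $\Lambda\ge\ln^3(1/\eps)$, and hence $\kappa\ge1/\eps$ and $\ln\kappa\le c\Lambda$. Theorem \ref{th:main} gives a cost of at least $2B/\eps$.
\end{proof}

\begin{remark}
In the range of Corollary \ref{cor}, $\kappa$ grows faster than every power of $1/\eps$. The corollary covers the averaged output of the PC-algorithms and of the extragradient method. It also covers any inertial or randomized variant that reaches gap $\eps$ at cost $O(1/\eps)$. The perturbations in the proof vanish after at most $\eps^{-2}$ steps, so they are summable, with total size at most $\delta\eps^{-2}$.
\end{remark}

\begin{remark}
The proof works in $\R^N$ once $N$ is large in terms of $\eps$, $\delta$ and $\kappa$, but we have not estimated the required $N$. The mapping $\hat F$ is a general monotone mapping, and we do not claim the same lower bound for the subclass of convex-concave saddle-point problems. We also leave open the exact logarithmic factor between Theorems \ref{th:main} and \ref{th:upper}.
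\end{remark}

\end{document}
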